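# Approximate Equilibria of Discounted Decentralized Stochastic Games under Prospect Theory Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of finding an approximate Nash equilibrium of a finite discounted stochastic game in which every player controls an independent Markov chain and observes only their own states and actions. The initial state is given, and the transition probabilities and the discount factor are written in binary. Under regularity conditions on the weighting and valuation functions of prospect theory (PT), which cover expected utility and Prelec weighting, the problem is PSPACE-complete. Hardness holds for two players, stationary lazy chains and payoffs in $\{0,1\}$. It holds even when any $\varepsilon$-equilibrium of the normalized criterion is accepted and $\varepsilon$ is only inverse polynomial. Such an equilibrium may misbehave at exponentially many times, so the reduction builds a computation that corrects these errors on many time scales. Approximate equilibria may also need exponentially many changes of decision rule, and they do not always have polynomial-size circuits unless $\mathrm{PSPACE}=\mathrm{MA}$. Finally, for expected-payoff players with periodic chains, inverse-polynomial approximation of the normalized value of a zero-sum game is PSPACE-complete.

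## 1 Introduction

In a centralized stochastic game, the players steer and observe one common state. In a decentralized game, each player steers a private chain, and the players interact only through their payoffs. Altman et al. [1] study the decentralized model under the average criterion. Etesami et al. [2] add the probability weighting of PT and apply the model to energy storage in the smart grid.

Wu and Zhang [3] treat the discounted criterion under PT. Working with the state-action marginals at each time, they prove that a Markov equilibrium exists for a given initial state, and they find $\varepsilon$-equilibria by exhaustive search. Their simulation gives a time-dependent equilibrium of a stationary game, and they leave the curse of dimensionality of the search as a problem for further work. This raises two questions. How much time dependence do approximate equilibria need? Can any algorithm find one efficiently?

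To our knowledge, the strongest published lower bound for independent chains is PPAD-hardness, inherited from one-shot games [4]. The learning algorithms in [4, 5, 6] concern stationary strategies under the average criterion with ergodic chains. For centralized discounted games, approximate stationary equilibria are PPAD-complete [7, 8], and a recent preprint approximates zero-sum values in polynomial time [9]. PSPACE-hardness is known for the particular equilibria selected by homotopy methods [10] and for control of a partially observed state [11]. Neither result applies here, since we accept any approximate equilibrium and each player sees the state that they control.

The main obstacle is the accuracy. With exponentially small $\varepsilon$, one could force the players to simulate a machine step by step. With normalized payoffs and inverse-polynomial $\varepsilon$, the players may act arbitrarily during an inverse-polynomial fraction of an exponentially long play, and the reduction cannot choose these times. We use a recursive computation in which the error of a call exceeds the *average* error of its subcalls by only a small additive term. Each call restarts the clocks of its subcalls, so a damaged clock also has only a local effect.

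The recursion comes from the algebraic proof of $\mathrm{IP}=\mathrm{PSPACE}$ [12, 13, 14], which Condon et al. [15] used for other approximation problems. Best responses serve as logical gates, as in [16], and many gates are placed in two players through private types, as in [17]. Hierarchies of time scales appear in the fault-tolerant automata of Gács [18], where the faults are random.

The contributions are the following.

1. Under Assumption 1(a), finding the payoffs of any $\varepsilon$-equilibrium is PSPACE-hard for two players with lazy chains and inverse-polynomial $\varepsilon$ (Theorem 1). The discount factor in the reduction is exponentially close to one.
2. Under Assumption 1(b), polynomial space suffices, even for exponentially small $\varepsilon$ (Theorem 2).
3. In the games of Theorem 1, every $\varepsilon$-equilibrium changes its decisions exponentially often. These games do not all have Markov $\varepsilon$-equilibria given by polynomial-size circuits, unless $\mathrm{PSPACE}=\mathrm{MA}$ (Theorem 3).
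4. Without PT distortion and with periodic chains allowed, hardness holds already for zero-sum games (Theorem 4).

Section 2 gives the model. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 applies the method to the size of strategies and to zero-sum games. Section 6 concludes.

## 2 The Model of Stochastic Games

**Notation.** $\mathscr P(X)$ is the set of probability distributions on a finite set $X$. QBF stands for a fully quantified Boolean formula. Deciding its truth is PSPACE-complete [19].

A game has a fixed number $n$ of players and the following data, all rational and written in binary.

1. Player $i$ has a finite state space $S_i$, an initial state $x^i$ and finite action sets $A_i(s)$. Put $Z_i=\{(s,a):s\in S_i,\ a\in A_i(s)\}$.
2. The state of player $i$ moves according to $q^i(\cdot|s,a)$, independently of the other chains. The chain is *lazy* if $q^i(s|s,a)\ge 1/2$ for all $(s,a)$.
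3. The payoff of player $i$ is $r_i:\prod_jZ_j\to[-1,1]$.
4. The discount factor is $\beta\in(0,1)$. The *weight* of time $t\ge1$ is $(1-\beta)\beta^{t-1}$.

As in [3], a strategy $\pi^i$ may be randomized and may depend on the player's own past states and actions, but on nothing else. It is *Markov* if it depends only on the time and the current state. Let $\rho^i_t\in\mathscr P(Z_i)$ be the law of the state-action pair at time $t$. For a weighting function $w_i$ and a valuation function $v_i$, define

$$
R_i(z^i,\rho^{-i})=\sum_{z^{-i}}w_i\Big(\prod_{j\ne i}\rho^j(z^j)\Big)\,v_i\big(r_i(z^i,z^{-i})\big),
$$

$$
J_i(\pi)=(1-\beta)\sum_{t\ge1}\beta^{t-1}\sum_{z\in Z_i}\rho_t^i(z)\,R_i(z,\rho_t^{-i}).
$$

The functions $w_i$ and $v_i$ are fixed and are not part of the input.

**Assumption 1.** Each $w_i:[0,1]\to[0,1]$ is continuous, and there is an integer $C\ge1$ such that:

(a) $w_i(0)=0$, $\;v_i(0)=0<v_i(1)$, and $w_i(y')-w_i(y)\ge (y'-y)^C/C$ for $y\le y'$.

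(b) $w_i$ and $v_i$ can be evaluated at rational points within $2^{-k}$ in time polynomial in $k$ and the input length. Also, for $k\ge1$, $|w_i(y)-w_i(y')|\le2^{-k}$ whenever $|y-y'|\le 2^{-Ck^C}$.

Identity functions satisfy the assumption. So do the power valuations and the Prelec weighting $w(y)=e^{-(-\ln y)^\alpha}$ used in [3], with rational parameters and $0<\alpha\le1$. Indeed, this $w$ has derivative bounded away from zero. It is at most $e^{-k}$ on $[0,e^{-k^{1/\alpha}}]$, and $|w(y)-w(y')|\le|\ln(y/y')|^\alpha$.

**Definition 1.** A profile $\pi$ is an *$\varepsilon$-equilibrium* if no player $i$ can raise $J_i$ by more than $\varepsilon$ by changing strategy. The *equilibrium problem* asks, given a game and a rational $\varepsilon\in(0,1)$, for a vector that is within $\varepsilon$ of $(J_i(\pi))_i$ in each coordinate, for some $\varepsilon$-equilibrium $\pi$.

**Remark 1.** (a) A Markov $0$-equilibrium exists for the given initial state [3, Theorem 1 and the remark following it]. Hence the problem always has a solution. We ask only for payoffs, so that hardness cannot be caused by the length of the output.

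(b) The criterion in [3] is $J_i/(1-\beta)$. An $\varepsilon$-equilibrium in that sense is also one in ours, so the lower bounds apply to it. The upper bound applies after replacing $\varepsilon$ by $(1-\beta)\varepsilon$.

## 3 The Hardness of Approximate Equilibria

We use Shen's arithmetization [14] in the following form, derived in Appendix A. For a finite field $\mathbb F$, let $\mathcal H$ be the set of univariate polynomials over $\mathbb F$ of degree at most $3$. A *node* of depth $k$ is a sequence $\nu\in\mathbb F^k$. Its children are $\nu\xi$ for $\xi\in\mathbb F$.

**Lemma 1.** Every QBF $\Psi$ determines an integer $D$, polynomial in $|\Psi|$ and larger than the number of variables, with the following property. For a field $\mathbb F$ of order $B=2^\ell\ge4$, there are values $f(\nu)\in\mathbb F$ for $|\nu|\le D$ and maps $\chi_\nu:\mathcal H\to\mathbb F$ for $|\nu|<D$ such that:

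(a) $f(\emptyset)=1$ if $\Psi$ is true, and $f(\emptyset)=0$ otherwise.

(b) For $|\nu|<D$, the map $p_\nu:\xi\mapsto f(\nu\xi)$ lies in $\mathcal H$, and $f(\nu)=\chi_\nu(p_\nu)$.

(c) At each depth, $\chi_\nu$ depends on at most one fixed coordinate of $\nu$. At depth $D$, $f$ is a product of polynomially many factors, each depending on at most three coordinates. The tables of these maps and factors are computable in time polynomial in $|\Psi|$ and $B$.

Throughout, $B$ is the least power of two that is at least $\max\{100D,|\Psi|,B_0\}$, where $B_0$ is a sufficiently large constant. To order the children of a node, we number the elements of $\mathbb F$ by $0,\dots,B-1$.

### 3.1 From networks to games

A *network* consists of finitely many *cells* and an acyclic circuit. Each cell $c$ is a *timer* or a *register*, and has rational rates $0<\lambda_c^+\le\lambda_c^-\le1/6$. The input gates are *tests* $[c>\theta]$ with rational $\theta\in(0,1)$. The other gates are NOR gates with at most two inputs. One gate is the *answer*, and each cell has two designated gates, $\mathrm{set}_c$ and $\mathrm{reset}_c$.

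Gates may be true, false or undetermined. A NOR gate is false if some input is true, true if all inputs are false, and undetermined otherwise. Constants, AND, OR and NOT are built from NOR in the usual way. In particular, a conjunction with a false input is false even if its other inputs are undetermined.

**Definition 2.** Let $0<\zeta\le1/4$. A *$\zeta$-run* consists of a set of *faulty* times and, for each cell, sequences $y,u,d,\hat y$ in $[0,1]$ with $y(1)=0$ and

$$
y(t+1)=y(t)+\lambda^+u(t)-\lambda^-\big(d(t)+\zeta y(t)\big),\qquad u\le1-y,\quad d\le y,\quad \hat y\le y. \tag{1}
$$

The other times are *good*. At a good time, $[c>\theta]$ is true if $\hat y_c\ge\theta+\zeta$, false if $\hat y_c\le\theta-\zeta$, and undetermined otherwise. At every good time, each cell must satisfy:

- (R1) If set is false, then $u\le\zeta$. If reset is false, then $d\le\zeta$.
- (R2) If set is true and reset is false, then $u\ge1-y-\zeta$. If reset is true and set is false, then $d\ge y-\zeta$.
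- (R3) If reset is false, then $\hat y\ge y-\zeta$ for a timer whose set gate is true and for a register whose set gate is false.

Thus $y$ behaves like the charge of a slightly leaking battery, and $\hat y$ is its visible reading.

We now turn a network and a rational $\zeta$ into a two-player game. Each player has a start state, an absorbing *report state*, and $m$ closed groups of states called *units*. Put $\mu=1/(2m)$. The start state has one action and is left with probability $1/2$ at each step. On leaving it, the player enters the report state with probability $1/2$ and each unit with probability $\mu$. Every unit has one distinguished state-action pair, its *signal*.

- **References.** Both players have a unit for $\theta=1/2$ and for each threshold $\theta$ in a test. It has two absorbing one-action states, entered in proportions $\theta$ and $1-\theta$. The first gives the signal. Extra copies make the numbers of units equal.
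- **Gates.** Both players have a one-state unit for each gate, including each test. The action *yes* gives the signal.
- **Cells.** Player 1 has a unit for each cell. It has states $0,1$, is entered at $0$, and has actions *hold*, *set* and *reset* in both states. The signal is $(1,\textit{set})$ for a timer and $(1,\textit{hold})$ for a register.

In a cell unit, at most one of three events occurs at each step, independently of everything else. With probability $\zeta\lambda^-$, the state is wiped to $0$. With probability $\lambda^+$, it becomes $1$ if the action is *set*. With probability $\lambda^-$, it becomes $0$ if the action is *reset*. In all other cases it is unchanged. Both chains are therefore lazy.

Each action has a *target*, which is a state-action pair of the opponent. Except in the row for player 1's report state, a target is the signal of the opponent's unit named in the table.

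| Place | Actions and targets |
|---|---|
| test $[c>\theta]$, player 2 | yes: $c$; no: reference $\theta$ |
| test, player 1 | yes: the same test; no: reference $1/2$ |
| NOR gate | yes: reference $1/2$; one further action for each input: that input |
| cell $c$ | hold: reference $1/2$; set: $\mathrm{set}_c$; reset: $\mathrm{reset}_c$ |
| report state, player 2 | yes: the answer; no: reference $1/2$ |
| report state, player 1 | one action: the pair (report, yes) |
| start state and references | one action: reference $1/2$ |

A player receives $1$ if the opponent is currently at the target, and $0$ otherwise.

For $z\in Z_i$, let $g_t^i(z)$ be the largest probability at time $t$ of a target available in the state of $z$, minus the probability of the target of $z$. Define

$$
\Phi_t=\sum_{i=1}^2\sum_z\rho_t^i(z)g_t^i(z),\qquad \Phi(\pi)=(1-\beta)\sum_t\beta^{t-1}\Phi_t .
$$

**Lemma 2.** (a) Under Assumption 1(a), every $\varepsilon$-equilibrium satisfies $\Phi\le\sum_i(C\varepsilon/v_i(1))^{1/C}$.

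(b) Every profile defines a $\zeta$-run whose faulty times are those with $2^{1-t}>\zeta/4$ or $\Phi_t>\zeta^2\mu^2/8$. At a good time, the signal of a true gate has probability at least $(1-\zeta/2)\mu$, and that of a false gate at most $\zeta\mu/4$. Moreover, $\rho_t^2(\text{report},\text{yes})$ is at least $1/2-\zeta$ if the answer is true, and at most $\zeta$ if it is false.

*Proof.* (a) An action whose target has probability $y$ earns $v_i(1)w_i(y)$. The available targets are the same in all states of a unit, and no strategy affects the probability of a unit, of the start state or of the report state. So by always choosing a most probable target, player $i$ gains at least

$$
\frac{v_i(1)}C\,(1-\beta)\sum_t\beta^{t-1}\sum_z\rho_t^i(z)\,g_t^i(z)^C .
$$

This gain is at most $\varepsilon$. Jensen's inequality gives the claim.

(b) Call probability divided by $\mu$ *mass*. For a cell, let $y,u,d,\hat y$ be the masses of state $1$, of $(0,\textit{set})$, of $(1,\textit{reset})$ and of the signal. Then (1) holds.

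At a good time, each unit has mass in $[1-\zeta/4,1]$, and the signal of reference $\theta$ has mass in $[\theta-\zeta/4,\theta]$. By Markov's inequality, the pairs with $g_t^i\ge\zeta\mu/2$ have total mass at most $\zeta/4$.

At a determined test, the correct action of player 2 has a target that is heavier by at least $3\zeta/4$. This gives the signal bounds for that copy of the test. A signal of mass at least $1-\zeta/2$ exceeds the signal of reference $1/2$ by at least $\zeta/2$, and one of mass at most $\zeta/4$ falls short of it by at least $\zeta/2$. The bounds therefore pass to player 1's tests, and then by induction to both copies of every gate.

The same comparisons apply in a cell. The actions whose gates are false, together with *hold* if one of the two gates is true, have total mass at most $\zeta/4$. This proves (R1)–(R3). The report state is handled in the same way. $\square$

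### 3.2 A network that tolerates faults

Put $b=B+2$ and

$$
\gamma=\frac1{8b},\quad \delta=b^{-4},\quad \sigma=b^{-7},\quad \varphi=b^{-16},\quad \zeta=b^{-20},\quad T_k=b^{D+25-k},\quad \beta=1-\frac1{100T_0}.
$$

Each level $k=0,\dots,D-1$ has a timer $c_k$ with $\lambda^+=\sigma/T_{k+1}$ and $\lambda^-=b^3/T_k$. It also has registers $M_k(\xi,\alpha,j)$, for $\xi,\alpha\in\mathbb F$ and $1\le j\le B$, with $\lambda^\pm=b^3/T_k$. Such a register records that child $\xi$ reported the value $\alpha$ with confidence at least $j/B$.

For an interval $W=[s,s']$, write $\langle k,W\rangle$ for the gate $[c_k>\sigma s]\wedge\neg[c_k>\sigma s']$. With $h_\xi=2\gamma+\xi(1+4\gamma)$, define the windows

$$
\mathrm{Erase}_\xi=[h_\xi,h_\xi+\gamma],\quad \mathrm{Slot}_\xi=[h_\xi,h_\xi+1+2\gamma],\quad \mathrm{Read}_\xi=[h_\xi+1-\gamma,h_\xi+1].
$$

They all lie in $[2\gamma,B+1/2]$. We say that the slots *spell* $\nu=(\xi_1,\dots,\xi_k)$ if, for every $i<k$, the gate $\langle i,\mathrm{Slot}_\xi\rangle$ is true for $\xi=\xi_{i+1}$ and false for all other $\xi$.

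Next we define output gates $O_k(\alpha,j)$ for $0\le k\le D$. The gate $O_D(\alpha,j)$ tests $f(\nu)=\alpha$. For $k<D$, let

$$
O_k(\alpha,j)=\bigvee_{p\in\mathcal H}\Big([\chi_\nu(p)=\alpha]\wedge \mathrm{Count}_k(p,j)\Big). \tag{2}
$$

The conditions on $\nu$ are computed from the slot gates, so they are determined and correct whenever the slots spell $\nu$. The gate $\mathrm{Count}_k(p,j)$ checks whether at least $jB$ of the $B^2$ tests

$$
[M_k(\xi,p(\xi),j')>1/2],\qquad \xi\in\mathbb F,\ 1\le j'\le B,
$$

hold. We build it from AND and OR only, using the usual counting recurrence. It is then true if at least $jB$ tests are true. It is false if fewer than $jB$ tests are true or undetermined.

All cells of level $k$ share one reset gate. The controls are

$$
\mathrm{reset}_0=\text{false},\qquad \mathrm{reset}_{k+1}=\bigvee_\xi\langle k,\mathrm{Erase}_\xi\rangle,\qquad \mathrm{set}_{c_k}=\neg\,\mathrm{reset}_k,
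$$

$$
\mathrm{set}_{M_k(\xi,\alpha,j)}=\neg\,\mathrm{reset}_k\wedge\langle k,\mathrm{Read}_\xi\rangle\wedge O_{k+1}(\alpha,j).
$$

The answer is $O_0(1,B/2)$. Since $|\mathcal H|=B^4$, the network and its game $G_\Psi$ can be constructed in polynomial time.

Fix a $\zeta$-run. Put $e(t)=1$ at faulty times and $e(t)=\zeta$ at good times.

**Definition 3.** An interval $I$ of $T_k$ consecutive times is a *call* of a node $\nu$ of depth $k$ if the slots spell $\nu$ at all good times of $I$. If $k<D$, we also require that:

- $\mathrm{reset}_k$ is false at all good times of $I$;
- at the first time of $I$, $y_{c_k}\le\gamma\sigma$ and every register of level $k$ has $y\le1/10$.

The call is *clean* if $\sum_{t\in I}e(t)\le\varphi T_k$. Its *tail* consists of its last $T_{k+1}$ times. It has *error at most* $\eta\ge0$ if, at every good time of the tail,

$$
O_k(f(\nu),j)\text{ is true for }j\le(1-\eta)B,\qquad O_k(\alpha,j)\text{ is false for }\alpha\ne f(\nu),\ j>\eta B .
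$$

Every call has error at most $1$, and every call of depth $D$ has error $0$. The next lemma is the core of the reduction. It does not require the subcalls to be clean.

**Lemma 3.** A clean call $I$ of a node $\nu$ of depth $k<D$ contains disjoint calls $I_\xi$ of all children $\nu\xi$. If each $I_\xi$ has error at most $\eta_\xi$, then $I$ has error at most

$$
\frac1B\sum_\xi\eta_\xi+\frac3B .
$$

*Proof.* Throughout the proof, statements about gates refer to good times.

Suppose that on a subinterval the pair (set, reset) of a cell is (false, false), (true, false) or (false, true). By (1), (R1) and (R2), each update is within $3\lambda^-e(t)$ of, respectively,

$$
y\mapsto y,\qquad y\mapsto y+\lambda^+(1-y),\qquad y\mapsto(1-\lambda^-)y .
$$

These maps are nonexpansive. Cells of levels $k$ and $k+1$ have $\lambda^-\le b^4/T_k$. Their accumulated deviation within $I$ is therefore at most

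$$
\Delta:=3b^4\varphi=3b^{-12}.
$$

Likewise, a cell of level $k$ loses at most $\Delta$ in total during $I$, whatever its set gate does. No cell ever gains more than $\lambda^+$ in one step.

*Step 1: the clock.* Let $t_1$ be the first time of $I$, and put

$$
\tau(t)=y_{c_k}(t_1)/\sigma+(t-t_1)/T_{k+1}.
$$

Then $\tau(t_1)\le\gamma$, $\;\tau\le b+1$ on $I$, and $\tau\ge B+1$ on the tail. The timer is being set throughout $I$, and $T_k\lambda^+=\sigma b$. Hence

$$
\sigma\tau(t)-\sigma^2b(b+1)-\Delta\le y_{c_k}(t)\le\sigma\tau(t).
$$

Note that $\sigma^2b(b+1)+\Delta+2\zeta\le\delta\sigma$. By (R3), the gate $\langle k,W\rangle$ is true when $\tau$ is inside $W$ at distance at least $\delta$ from its ends. It is false when $\tau$ is at distance at least $\delta$ from $W$.

*Step 2: the subcalls.* Define

$$
I_\xi=\{t\in I:\ h_\xi+\gamma+\delta\le\tau(t)<h_\xi+1+\gamma+\delta\}.
$$

These are disjoint intervals of $T_{k+1}$ times. By Step 1, the slots spell $\nu\xi$ on $I_\xi$, and all erase gates of level $k$ are false there.

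If $k+1<D$, we must also check the initial values. While $\tau\in[h_\xi+\delta,h_\xi+\gamma-\delta]$, every cell of level $k+1$ has reset true and set false. This lasts at least $\gamma T_{k+1}/2$ steps, so each such cell falls to at most $e^{-b^2/16}+\Delta\le2\Delta$.

At most $3\delta T_{k+1}$ further steps pass before $I_\xi$ starts. In these steps a register gains at most $3\delta b^3=3/b$, and the timer at most $3\delta b\sigma$. Since $2\Delta+3/b\le1/10$ and $2\Delta+3\delta b\sigma\le\gamma\sigma$, the interval $I_\xi$ is a call.

*Step 3: the registers.* The tail of $I_\xi$ is given by

$$
h_\xi+1-7\gamma+\delta\le\tau<h_\xi+1+\gamma+\delta .
$$

It contains every time at which $\tau$ is within $\delta$ of $\mathrm{Read}_\xi$. At the other times of $I$, the set gate of $M_k(\xi,\alpha,j)$ is false.

If $O_{k+1}(\alpha,j)$ is false throughout the tail of $I_\xi$, this register stays at most $1/10+\Delta$. If that gate is true throughout the tail, the register is set for at least $\gamma T_{k+1}/2$ steps at rate $b^2/T_{k+1}$. From then on it is at least $1-e^{-b/16}-2\Delta>0.9$.

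On the tail of $I$, both control gates of the register are false. By (R3), its test there is false in the first case and true in the second.

*Step 4: the output.* Let $\bar\eta=B^{-1}\sum_\xi\eta_\xi$, and consider the tail of $I$. Among the $B$ tests belonging to $(\xi,\alpha)$, at least $(1-\eta_\xi)B-1$ are true if $\alpha=f(\nu\xi)$. All but at most $\eta_\xi B$ are false if $\alpha\neq f(\nu\xi)$.

Thus $p_\nu$ has at least $(1-\bar\eta)B^2-B$ true tests. By (2), $O_k(f(\nu),j)$ is true for $j\le(1-\bar\eta)B-1$.

If $\chi_\nu(p)\ne f(\nu)$, then $p\ne p_\nu$, so the two polynomials agree at no more than three points. All but at most $\bar\eta B^2+3B$ tests of $p$ are then false. Hence $O_k(\alpha,j)$ is false for $\alpha\ne f(\nu)$ and $j>\bar\eta B+3$. $\square$

**Lemma 4.** Let $\pi$ be any profile of $G_\Psi$ with $\Phi(\pi)\le\Phi_*:=\zeta^3\mu^2/16$, and consider its run.

(a) The good times in $[T_0,500T_0]$ have weight at least $0.98$. At each of them, the answer equals the truth value of $\Psi$.

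(b) At least half of the nodes of depth $D-1$ have clean calls, and these calls can be chosen disjoint.

*Proof.* By Markov's inequality, the times with $\Phi_t>\zeta^2\mu^2/8$ have weight at most $\zeta/2$. The times with $2^{1-t}>\zeta/4$ have weight at most $(3+20\log_2b)/(100T_0)\le\zeta/2$. So the faulty times have weight at most $\zeta$, and the good times in (a) have weight at least $0.99-e^{-5}-\zeta\ge0.98$. Since $\beta^{500T_0}\ge1/160$, we also have

$$
\sum_{t\le500T_0}e(t)\le 160\cdot100T_0\cdot2\zeta\le\varphi T_0/b. \tag{3}
$$

Thus $[1,T_0]$ is a clean call of the root. Apply Lemma 3 recursively, stopping at unclean calls and at depth $D$. Calls of the same depth are disjoint. By (3), the number $n_k$ of unclean calls obtained at depth $k$ is at most $b^{k-1}$. Therefore

$$
\sum_{k<D}\frac{n_k}{B^k}\le\frac Db\Big(1+\frac2B\Big)^D<0.02 .
$$

This proves (b). Giving each unclean call error $1$, Lemma 3 bounds the error of the root by $0.02+3D/B\le0.05$. So the answer is correct on the tail of the root call.

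Level $0$ is never reset, and (3) covers all times up to $500T_0$. Its timer therefore loses at most $\Delta$ and stays beyond all windows. The set gates of its registers remain false at good times. The register bounds of Step 3, and with them the conclusion of Step 4, persist until $500T_0$. $\square$

**Theorem 1.** Suppose that Assumption 1(a) holds, and put $\kappa=v_1(1)w_1(1/2)>0$. From a QBF $\Psi$ one can construct in polynomial time a two-player game $G_\Psi$ and a number $\varepsilon_\Psi<\kappa/10$, with $1/\varepsilon_\Psi$ polynomially bounded in $|\Psi|$, such that:

(a) The chains are lazy, each state has at most three actions, and all payoffs are $0$ or $1$.

(b) Every $\varepsilon_\Psi$-equilibrium has $J_1\ge0.4\kappa$ if $\Psi$ is true, and $J_1\le0.1\kappa$ if $\Psi$ is false.

Hence the equilibrium problem is PSPACE-hard even when $1/\varepsilon$ is written in unary.

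*Proof.* Part (a) holds by construction. By Lemma 2(a), a polynomially bounded integer $1/\varepsilon_\Psi>10/\kappa$ can be chosen so that every $\varepsilon_\Psi$-equilibrium has

$$
\Phi\le\Phi_*/2. \tag{4}
$$

We apply Lemmas 2(b) and 4(a). If $\Psi$ is true, the report state alone gives

$$
J_1\ge0.98\,(1/2-\zeta)\,v_1(1)\,w_1(1/2-\zeta).
$$

If $\Psi$ is false, note that all other targets of player 1 have probability at most $\mu\le1/B$. Then

$$
J_1\le v_1(1)\big(0.02\,w_1(1/2)+w_1(\zeta)+w_1(\mu)\big).
$$

Since $w_1$ is continuous and $w_1(0)=0$, part (b) follows when $B_0$ is large enough. $\square$

**Remark 2.** (a) Under the whole of Assumption 1, hardness persists when all transition probabilities are positive. Mix each kernel, with weight $\omega$, with a positive lazy kernel. By coupling, each $\rho_t^i$ changes by at most $2\omega t$ in $\ell_1$, for every strategy. By Assumption 1(b), some $\omega>0$ of polynomial bit length changes every $J_i(\pi)$ by at most $\varepsilon_\Psi/3$. An $\varepsilon_\Psi/3$-equilibrium of the new game is then an $\varepsilon_\Psi$-equilibrium of $G_\Psi$.

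(b) Best responses in $G_\Psi$ are myopic. The difficulty comes entirely from the interaction of the two players over time.

## 4 Algorithm

We describe an equilibrium by its marginals and continuation values, so that all constraints link consecutive times. This is in the spirit of the algorithm of Kearns, Littman and Singh [20] for games on trees. Savitch's method [21] then searches for a consistent sequence without storing it.

Let $K\ge1$ be an integer of polynomial bit length with $K\ge\sum_z|v_i(r_i(z))|$ for all $i$. Choose the least $k\ge1$ with $K2^{-k}\le\varepsilon/20$. Then choose an integer $T\ge1$ and a rational $\eta>0$, both of polynomial bit length, with

$$
K\beta^T\le\frac\varepsilon{20},\qquad \eta\le\min\Big\{\frac{2^{-Ck^C}}{nT},\ \frac{\varepsilon}{100KT^2}\Big\}.
$$

A *label* $(\rho,W)$ consists of $\rho^i\in\mathscr P(Z_i)$ and $W^i\in[-K,K]^{S_i}$ for all $i$, with entries on a dyadic grid fixed in the proof below. It is *initial* if each $\rho^i$ is supported on the state $x^i$. For labels $(\rho,W)$ and $(\rho',W')$, put

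$$
Q^i(s,a)=(1-\beta)\tilde R_i((s,a),\rho^{-i})+\beta\sum_{s'}q^i(s'|s,a)W'^i(s'),
$$

where $\tilde R_i$ is a fixed polynomial-time approximation of $R_i$ within $\eta/4$. There is an edge from the first label to the second if, for all $i$,

$$
\sum_{s'}\Big|\sum_a\rho'^i(s',a)-\sum_z\rho^i(z)q^i(s'|z)\Big|\le\eta, \tag{5}
$$

$$
Q^i(s,a)\le W^i(s)+\eta\ \text{ for all }(s,a),\qquad \sum_{s,a}\rho^i(s,a)\big(W^i(s)-Q^i(s,a)\big)\le\eta. \tag{6}
$$

**Algorithm 1.**

1. Find the lexicographically first initial label $(\rho_1,W_1)$ from which there is a walk of length $T$. Output $(W_1^i(x^i))_i$.
2. For $t=1,\dots,T$, print the rule $\pi_t^i(a|s)=\rho_t^i(s,a)/\sum_{a'}\rho_t^i(s,a')$, using any action when the denominator is zero. Then move to the first successor from which there is a walk of length $T-t$.
3. After time $T$, use any fixed rule.

**Theorem 2.** Under Assumption 1(b), Algorithm 1 solves the equilibrium problem and prints a Markov $\varepsilon$-equilibrium. Its working space is polynomial in the size of the game and the bit length of $\varepsilon$. Consequently, under Assumption 1, the two-player equilibrium problem is PSPACE-complete.

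*Proof.* Take an exact equilibrium. Let $W_t^i(s)$ be the optimal normalized payoff of player $i$ from state $s$ at time $t$ against the opponents' marginals. With the exact $R_i$, conditions (5) and (6) hold with zero in place of $\eta$, because an optimal strategy almost surely uses maximizing actions. By Assumption 1(b), rounding to a grid of polynomially many bits gives a walk of length $T$ from an initial label. We use this grid.

The existence of a walk of given length between two labels is decided by trying all middle labels and recursing on the two halves. The recursion has depth $O(\log T)$, so it uses polynomial space.

Now consider any walk found by the algorithm. By (5) and induction, the true marginals of the printed strategies are within $T\eta$ of $\rho_t^i$ in $\ell_1$ for $t\le T$. So the true values of $R_i$ differ from those at the labels by at most $K2^{-k}\le\varepsilon/20$. Therefore (6) holds for the true marginals and the true $R_i$, with $\eta$ replaced by

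$$
\eta'=5KT\eta+(1-\beta)\varepsilon/20 .
$$

Note that $\sum_{t\le T}\beta^{t-1}\eta'\le\varepsilon/10$.

Multiply these inequalities by $\beta^{t-1}$, take expectations and sum over $t\le T$. The terms in $W$ telescope. The last of them and the payoffs after time $T$ together contribute at most $2K\beta^T\le\varepsilon/10$. The first inequality in (6) shows that every strategy of player $i$ earns at most $W_1^i(x^i)+\varepsilon/5$. The second shows that the printed strategy earns at least $W_1^i(x^i)-\varepsilon/5$. This proves correctness, and Theorem 1 gives the last claim. $\square$

## 5 Applications

### 5.1 The size of equilibrium strategies

A strategy can change often and still have a short description. We say that a circuit *describes* a Markov strategy if it maps the state, fresh random bits and the time in binary to an action. Times beyond its input range are replaced by the largest time in that range. Recall that MA is the class of languages with polynomial-size proofs checkable in randomized polynomial time. The equality $\mathrm{PSPACE}=\mathrm{MA}$ would collapse the polynomial hierarchy.

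**Theorem 3.** Suppose that Assumption 1(a) holds.

(a) If $\Psi$ has $N\ge1$ variables, then $G_\Psi$ has a state and an action with the following property. In every $\varepsilon_\Psi$-equilibrium, the conditional probability of that action in that state passes from above $0.9$ to below $0.1$ at least $2^N$ times.

(b) If every $G_\Psi$ has a Markov $\varepsilon_\Psi$-equilibrium described by circuits of size polynomial in $|\Psi|$, then $\mathrm{PSPACE}=\mathrm{MA}$.

*Proof.* (a) By (4) and Lemma 4(b), there are at least $B^{D-1}/2\ge2^N$ disjoint clean calls of depth $D-1$. Each has at most $\varphi T_{D-1}<T_D$ faulty times, so its subcalls $I_0$ and $I_1$ both contain good times. The gate $\langle D-1,\mathrm{Slot}_0\rangle$ is true at the good times of $I_0$ and false at those of $I_1$. Apply Lemma 2(b) to its action *yes*.

(b) We first show that, given any circuits, one can sample from $\rho_t^i$ in time polynomial in their size, in $|\Psi|$ and in $\log t$. Sample the time of leaving the start state and the state entered. Only cell units need further work.

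In a cell, the three events occur independently of the strategy. Generate the event times backwards from $t$, using geometric gaps, until a wipe or the entry time is reached. This is a simple case of coupling from the past [22]. As $\lambda^+\le\lambda^-$, the expected number of events is at most $1+2/\zeta$. Then run forwards from state $0$, calling the circuit only at the event times and at $t$. Actions at other times have no effect, since the strategy is Markov. Truncating this procedure and the geometric samples gives polynomial running time with exponentially small error.

The quantity $\Phi_t$ is Lipschitz in the marginals in $\ell_1$, with an absolute constant. So a verifier can sample times according to their weights, estimate the marginals at these times, and with high probability obtain $\Phi$ within $\Phi_*/5$. In the same way it obtains, within $0.1$,

$$
Y=(1-\beta)\sum_t\beta^{t-1}\rho_t^2(\text{report},\text{yes}).
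$$

It accepts if the first estimate is at most $3\Phi_*/4$ and the second is at least $1/4$.

If $\Psi$ is true, the assumed circuits satisfy (4) and have $Y\ge0.48$, so they are accepted with high probability. If $\Psi$ is false, Lemmas 2(b) and 4(a) show that any circuits have $\Phi>\Phi_*$ or $Y\le0.02$. They are rejected with high probability. Thus QBF belongs to MA. $\square$

**Remark 3.** Slow mixing is essential. Consider two players without PT distortion, and suppose that every stationary strategy contracts the $\ell_1$ distance between state distributions by a factor $1-\vartheta$, as in [6]. If $1-\beta\ge\vartheta\varepsilon/50$, the game can be truncated after $O((\vartheta\varepsilon)^{-1}\log(2/\varepsilon))$ steps. Otherwise, the marginals of a stationary strategy are within $\varepsilon/25$ of their invariant law on weighted average. A stationary best response exists against a constant marginal, so a stationary equilibrium of the average game is then an $\varepsilon$-equilibrium. In both cases there is an $\varepsilon$-equilibrium of size polynomial in the game, $1/\vartheta$ and $1/\varepsilon$.

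### 5.2 Zero-sum games

Here $w_i$ and $v_i$ are identity functions and $r_2=-r_1$. The *value* is $\max_{\pi^1}\min_{\pi^2}J_1$. The payoff $J_1$ of any $\varepsilon$-equilibrium is within $\varepsilon$ of the value.

The gates of Section 3 are not zero-sum. We instead take the clock from cycles of prime length, a device that goes back to [19], and let player 2 check the marginals of player 1.

**Theorem 4.** From a QBF $\Psi$ one can construct in polynomial time a zero-sum game and an inverse-polynomial $\varepsilon$ such that the value is at least $-\varepsilon$ if $\Psi$ is true, and at most $-10\varepsilon$ otherwise. Player 2 has one state, and the chain of player 1 has periodic classes. Hence approximating the value to inverse-polynomial accuracy is PSPACE-complete.

*Proof.* In this proof, put $T_k=B^{D+1-k}$ and $\beta=1-1/(2T_0)$. Let $M$ be the smallest product of the first primes with $M\ge T_0$. For $t\ge2$, let $\xi_1,\dots,\xi_{D+1}$ be the base-$B$ digits of $((t-2)\bmod M)\bmod T_0$, most significant first. Put $\nu_k=(\xi_1,\dots,\xi_k)$ and $\xi_0=0$. A time is *active* if $\xi_1,\dots,\xi_D$ are all nonzero.

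For $k<D$, let $\theta_k$ be the coordinate on which $\chi_{\nu_k}$ depends, or $0$ if there is none, and write $\chi_{\nu_k}=\chi_{k,\theta_k}$. Let $\theta_D=f(\nu_D)$. Consider the predicates

$$
N_k=[\xi_{k+1}\ne0]\quad(k<D),\qquad U_{k,\xi,\theta}=[t\text{ is active},\ \xi_k=\xi,\ \theta_k=\theta]\quad(k\le D).
$$

They have polynomial-size NOR formulas, constructible in polynomial time, in the indicators of the residues of $t-2$ modulo the primes. Indeed, Chinese remaindering and iterated addition have polynomial-time constructible circuits of logarithmic depth [23]. By Lemma 1(c), computing $f(\nu_D)$ needs only table look-ups and a sum of discrete logarithms. Let $L-1$ bound the number of gates in each formula.

*The game.* After time $1$, player 1 enters one of $m$ closed units uniformly at random. Mass now means probability multiplied by $m$. The units are as follows.

- For each prime, a deterministic cycle holds the residue of $t-2$. The masses of its states are inputs of the formulas.
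- Each gate of each formula has one state with actions *yes* and *no*. Its reading is the mass of *yes*. A hat denotes the reading of the output gate of a formula.
- For each $k<D$, a register has state space $\mathcal H$. Its actions are *hold*, which keeps the state, and *write $p$*, which moves to $p$ with probability $\lambda_k=B/T_{k+1}$ and otherwise keeps the state. Let $x_k\in\mathscr P(\mathcal H)$ be its vector of masses.

For $k\ge1$, let $\mathrm{in}_{k,\xi}$ be the law of $p(\xi)$ when $p\sim x_{k-1}$. Let $\mathrm{in}_{0,\xi}$ be the point mass at $1$. For $k<D$, let $\mathrm{out}_{k,\theta}$ be the law of $\chi_{k,\theta}(p)$ when $p\sim x_k$. Let $\mathrm{out}_{D,\theta}$ be the point mass at $\theta$. An action of player 2 selects one of the following affine functions of $\rho_t^1$:

1. the function $0$;
2. $y+y_1-1$, $\;y+y_2-1$ or $1-y_1-y_2-y$, for a NOR gate with reading $y$ and input readings $y_1,y_2$ (a missing input reads $0$);
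3. the mass of the write actions in register $k$, minus $(1-\hat N_k)$;
4. $\pm\big(\mathrm{out}_{k,\theta}(\alpha)-\mathrm{in}_{k,\xi}(\alpha)\big)-(1-\hat U_{k,\xi,\theta})$, for $\alpha\in\mathbb F$.

Each function can be written as $\sum_z\rho_t^1(z)c(z)$ with $|c(z)|\le5m$. Let $r_1=-c(z)/(5m)$, except that $r_1=0$ at the start state. If $e_t\ge0$ is the largest of these functions at time $t$, the value is

$$
-\frac1{5m}\,\min_{\pi^1}\ (1-\beta)\sum_{t\ge2}\beta^{t-1}e_t. \tag{7}
$$

*True formulas.* Player 1 evaluates every gate correctly. In register $k$, the player writes $p_{\nu_k}$ while $\xi_{k+1}=0$ and holds otherwise. At an active time, $x_k(p_{\nu_k})\ge1-e^{-B}$ for all $k$. By Lemma 1, both $\mathrm{in}_{k,\xi_k}$ and $\mathrm{out}_{k,\theta_k}$ then give mass at least $1-e^{-B}$ to $f(\nu_k)$. So $e_t\le2e^{-B}$ at all times, and the value is at least $-e^{-B}$.

*False formulas.* Fix any strategy of player 1. By induction on a formula, the functions of type 2 show that its reading is within $(L-1)e_t$ of its truth value. Hence the write mass in register $k$ is at most $Le_t$ when $\xi_{k+1}\ne0$. Also, at active times,

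$$
|\mathrm{out}_{k,\theta_k}(\alpha)-\mathrm{in}_{k,\xi_k}(\alpha)|\le Le_t .
$$

Let $\bar e$ be the mean of $e_t$ over $2\le t\le T_0+1$. At least half of these times are active. Let $P_k$ and $P_k'$ be the means, over these active times, of $\mathrm{in}_{k,\xi_k}(f(\nu_k))$ and $\mathrm{out}_{k,\theta_k}(f(\nu_k))$. Then

$$
P_0=0,\qquad P_D'=1,\qquad P_k'\le P_k+2L\bar e. \tag{8}
$$

Fix $k<D$ and a node $\nu$ of depth $k$ with nonzero coordinates. The times in this block with $\nu_k=\nu$ and $\xi_{k+1}\ne0$ form an interval $I_\nu$. On it, $x_k$ stays within total variation distance $\lambda_kL\sum_{t\in I_\nu}e_t$ of its first value $x$. There are at least $B^k/2$ such nodes, so the mean of this bound over them is at most $2LB^2\bar e$.

If $x_k$ were equal to $x$ throughout $I_\nu$, we would have $\mathrm{out}_{k,\theta_k}(f(\nu))\ge x(p_\nu)$. Any other polynomial agrees with $p_\nu$ at no more than three points. So the mean of $\mathrm{in}_{k+1,\xi}(f(\nu\xi))$ over $\xi\ne0$ would be at most $x(p_\nu)+3/(B-1)$. Allowing for the variation of $x_k$ in both terms gives

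$$
P_{k+1}\le P_k'+\frac3{B-1}+4LB^2\bar e. \tag{9}
$$

Summing (8) and (9) yields $1\le\frac12+8DLB^2\bar e$. Every time $t\le T_0+1$ has weight at least $1/(4T_0)$. By (7), the value is at most

$$
-\frac{\bar e}{20m}\le-\frac1{320\,mDLB^2}=:-10\varepsilon .
$$

Since $m$, $D$ and $L$ are polynomially bounded in $B$, we have $e^{-B}\le\varepsilon$ when $B_0$ is large enough. The upper bound follows from Theorem 2. $\square$

## 6 Conclusions

Under Assumption 1, and with the data in binary, the equilibrium problem of Wu and Zhang is PSPACE-complete already for two players and stationary data. Their exhaustive search can be replaced by an algorithm using polynomial space. It cannot be replaced by one with time polynomial in the game and $1/\varepsilon$ unless $\mathrm P=\mathrm{PSPACE}$. The time dependence that they observed can be exponentially large in every approximate equilibrium.

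These are worst-case results, and they use exponentially long effective horizons and slowly mixing chains. They do not settle the complexity at a fixed normalized accuracy, or for the particular pricing rule of the smart grid model in [2, 3].

## Appendix A. Derivation of Lemma 1

We may assume that $\Psi=\mathsf Q_1X_1\cdots\mathsf Q_NX_N\,\phi$, where $N\ge1$ and $\phi$ is in conjunctive normal form with at most three literals per clause. We may also assume that each variable occurs at most three times. To arrange this, replace the occurrences of a variable by fresh innermost existential variables, and join them and the original variable in a cycle of implications.

Let $g$ be the product over the clauses of $1-\prod(1-l)$, where $l$ ranges over the literals of the clause, written as $X_i$ or $1-X_i$. Then $g$ agrees with $\phi$ on Boolean points and has degree at most three in each variable. For a polynomial $h$, let $h_0$ and $h_1$ be its restrictions to $X_i=0$ and $X_i=1$, and define

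$$
\forall_ih=h_0h_1,\qquad \exists_ih=1-(1-h_0)(1-h_1),\qquad \mathsf L_ih=(1-X_i)h_0+X_ih_1 .
$$

Since $\mathsf L_i$ preserves the values at Boolean points, the truth value of $\Psi$ is

$$
\mathsf Q_1\mathsf L_1\,\mathsf Q_2\mathsf L_1\mathsf L_2\cdots\mathsf Q_N\mathsf L_1\cdots\mathsf L_N\,g .
$$

Let $D=N+N(N+1)/2$ be the number of operators, and let $g_k$ be this expression with the first $k$ operators removed. Each quantifier acts on a multilinear polynomial, so every $g_k$ has degree at most three in each variable.

For $\nu=(\xi_1,\dots,\xi_k)$, give each free variable of $g_k$ the value $\xi_j$, where $j\le k$ is the last operator acting on that variable. Let $f(\nu)$ be the resulting value of $g_k$. Then (a) holds and $p_\nu\in\mathcal H$.

Define $\chi_\nu(p)$ by the formula for operator $k+1$, with $p(0)$ and $p(1)$ in place of $h_0$ and $h_1$. In the case of $\mathsf L_i$, use the current value of $X_i$, which is a fixed coordinate of $\nu$. This gives (b) and the first part of (c). The rest of (c) holds because $g_D=g$. $\square$

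## References

[1] E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, D. S. Menasché. Constrained cost-coupled stochastic games with independent state processes. *Oper. Res. Lett.* 36, 2008.

[2] S. R. Etesami, W. Saad, N. B. Mandayam, H. V. Poor. Stochastic games for the smart grid energy management with prospect prosumers. *IEEE Trans. Automat. Control* 63, 2018.

[3] Y. Wu, J. Zhang. Nonstationary discounted stochastic games under prospect theory with applications to the smart grid. arXiv:2402.03862.

[4] S. R. Etesami. Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains. arXiv:2201.12224.

[5] T. Qin, S. R. Etesami. Scalable and independent learning of Nash equilibrium policies in $n$-player stochastic games with unknown independent chains. arXiv:2312.01587.

[6] S. R. Etesami. Fully online decentralized learning in stochastic games with unknown independent chains. arXiv:2610.01181.

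[7] Y. Jin, V. Muthukumar, A. Sidford. The complexity of infinite-horizon general-sum stochastic games. arXiv:2204.04186.

[8] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991.

[9] A. Asadi. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.

[10] P. W. Goldberg, C. H. Papadimitriou, R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Trans. Econ. Comput.* 1, 2013.

[11] C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.* 12, 1987.

[12] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.

[13] A. Shamir. IP = PSPACE. *J. ACM* 39, 1992.

[14] A. Shen. IP = PSPACE: simplified proof. *J. ACM* 39, 1992.

[15] A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26, 1997.

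[16] C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39, 2009.

[17] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Comput.* 47, 2018.

[18] P. Gács. Reliable computation with cellular automata. *J. Comput. System Sci.* 32, 1986.

[19] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *Proc. STOC*, 1973.

[20] M. Kearns, M. L. Littman, S. Singh. Graphical models for game theory. *Proc. UAI*, 2001.

[21] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* 4, 1970.

[22] J. G. Propp, D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 1996.

[23] P. W. Beame, S. A. Cook, H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.* 15, 1986.
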